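# A Short Convergence Proof for a Nonmonotone Hybrid Method of Conjugate Gradient and Lanczos-type

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorems of Jia, Wang and Zhu for their method NCGL for nonlinear systems. Their global theorem, that the gradients of the merit function tend to zero along a subsequence, is proved for the algorithm as printed. We assume only a continuously differentiable mapping, a compact level set and bounded directions. Their other two theorems assert that all the gradients tend to zero and that convergence to a nonsingular root is superlinear. Both are false as printed, because one branch of the inner loop is reversed. With the branch corrected to the form used in their own local analysis, we prove both without a Lipschitz condition, second derivatives or an assumed bound on the directions.

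**Keywords** Nonmonotone line search · Nonlinear systems · Lanczos method · Conjugate gradient

## 1 Introduction

We consider the system of equations

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Its merit function and the Gauss–Newton model at an iterate $x_k$ are

$$f(x)=\tfrac12\|F(x)\|^2,\qquad \psi_k(p)=\tfrac12\|F_k+J_kp\|^2, \tag{1.2}$$

with $F_k=F(x_k)$ and $J_k=F'(x_k)$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)=J_k^{\mathrm T}F_k$.

Quadratic models can be minimized by the methods of Hestenes and Stiefel [7] and Lanczos [10], whose connection is exploited in [4]. Grippo, Lampariello and Lucidi [6] introduced a line search that compares a trial value with the largest recent value of $f$. A truncated Gauss–Newton method with a nonmonotone search appears in [3]. Jia, Wang and Zhu [8] combine these ingredients in Algorithm NCGL and state three theorems: $\liminf\|g_k\|=0$ (their Theorem 3.8), $g_k\to0$ (Theorem 4.1), and superlinear convergence (Theorem 4.2).

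The usual proofs that $g_k\to0$ for this line search assume $\|p_k\|\le c\|g_k\|$ for the direction $p_k$ [2, 6], as does the simplified framework of [5]. Recent treatments [9, 12] use a decrease proportional to $\|x_{k+1}-x_k\|^2$. NCGL need not have either property (Example 5.3).

Our proof rests on three observations.

- Each inner iterate is an orthogonal projection in residual space. This replaces the monotonicity and decrease estimates of [8, Lemmas 3.1, 3.4, 3.5].
- Comparing the accepted step size with one fixed trial value gives a single inequality, (3.2), from which the global theorem follows directly. No Lipschitz constant or proof that $\{f_k\}$ converges is needed.
- Making that comparison with the trial value $1$ bounds the possible rise of $f$. For the corrected algorithm described below, this gives $g_k\to0$ without the ball-exit argument of [8] and without showing that $x_{k+1}-x_k\to0$.

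Several ideas are borrowed. Using a rejected trial step under mere continuous differentiability is standard [1]. Deducing a lim inf statement from the window maxima follows Dai [2]. Stepping backwards from a window maximum is due to [6], and Jia and Wang [9] do so with a one-sided bound on function values. The local argument ends with the classical analysis of Newton's method [11, Chap. 11]. We prove everything that we use from these sources.

One correction is necessary. The printed algorithm continues its inner loop when a reduction test *fails*, whereas the proof of [8, Theorem 4.2] needs it to continue when the test *holds*. We prove [8, Theorem 3.8] for both rules and [8, Theorems 4.1, 4.2] for the corrected rule, in each case under weaker hypotheses. For the printed rule the last two statements are false.

Section 2 states the algorithm and its properties. Section 3 proves global convergence. Section 4 proves convergence of the whole gradient sequence and the local rate. Section 5 contains the examples, which the proofs do not use.

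## 2 Algorithm

As in the convergence theory of [8], arithmetic is exact, the stopping tolerance is zero, and the algorithm is assumed not to stop. Thus $g_k\ne0$ for all $k$.

### 2.1 Algorithm NCGL

**Initialization Step**

Fix $\beta\in(0,\frac12)$, $\omega,\xi\in(0,1)$, an integer $M\ge1$ and $x_0\in\mathbb R^n$. Put $k=0$.

**Main Step**

1. Compute $f_k$, $g_k$ and $R_k=\max\{f_j:\max(0,k-M)\le j\le k\}$.
2. Stop if $g_k=0$.
3. Put $q_0=v_1=0$, $r_1=g_k$, $d_1=-g_k$, $\theta_1=1$, $\gamma_1=\|r_1\|$, $q_1=r_1/\gamma_1$ and $i=1$.
4. Put $w_i=J_kd_i$. If $w_i=0$ or $r_i=0$, go to step 6.
5. With $A=J_k^{\mathrm T}J_k$, compute
$$\begin{aligned}
&\lambda_i=\theta_i^2\|r_i\|^2/\|w_i\|^2,\qquad v_{i+1}=v_i+\lambda_id_i,\qquad \theta_{i+1}=-\lambda_i\theta_i\gamma_i,\\
&\delta_i=q_i^{\mathrm T}Aq_i,\qquad r_{i+1}=Aq_i-\delta_iq_i-\gamma_iq_{i-1},\\
&\gamma_{i+1}=\|r_{i+1}\|,\qquad q_{i+1}=r_{i+1}/\gamma_{i+1}\quad(q_{i+1}=0\text{ if }r_{i+1}=0),\\
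&\beta_i=\theta_{i+1}r_{i+1}^{\mathrm T}Ad_i/\|w_i\|^2,\qquad d_{i+1}=-\theta_{i+1}r_{i+1}+\beta_id_i,
\end{aligned}$$
and test whether
$$f_k-f(x_k+v_{i+1})\ge\xi\,[f_k-\psi_k(v_{i+1})]. \tag{2.1}$$
*Printed rule:* if (2.1) fails, increase $i$ by one and return to step 4.
*Corrected rule:* if (2.1) holds, increase $i$ by one and return to step 4.
6. Put $p_k=-g_k$ if $i=1$, and $p_k=v_i$ otherwise. Write $\sigma_k=-g_k^{\mathrm T}p_k$.
7. Let $\alpha_k$ be the first $t$ among $1,\omega,\omega^2,\dots$ for which
$$f(x_k+tp_k)\le R_k-\beta t\sigma_k. \tag{2.2}$$
8. Put $x_{k+1}=x_k+\alpha_kp_k$, increase $k$ by one and return to step 1.

### 2.2 Properties of the Algorithm

Both lemmas below hold for either rule. The first is the classical fact that step 5 produces the conjugate gradient iterates. The corresponding identities are quoted without proof in [8]; we verify it for completeness.

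**Lemma 2.1** *For each $k$, step 5 is executed at most $n$ times. Every computed $v_i$ with $i\ge2$ minimizes $\psi_k$ over a subspace containing $g_k$. If the inner loop is left at step 4, then $i\ge2$ and $\nabla\psi_k(v_i)=0$.*

*Proof* Let $K_i=\operatorname{span}\{q_1,\dots,q_i\}$ and $K_0=\{0\}$. We show by induction that $q_1,\dots,q_{i-1}$ are orthonormal, $\theta_i\neq0$, and

$$v_i,\ d_i+\theta_ir_i\in K_{i-1},\qquad r_i,\ Ad_i\perp K_{i-1},\qquad \nabla\psi_k(v_i)=\theta_ir_i. \tag{2.3}$$

This is clear for $i=1$. Note that (2.3) gives

$$w_i^{\mathrm T}(F_k+J_kv_i)=d_i^{\mathrm T}\nabla\psi_k(v_i)=-\theta_i^2\|r_i\|^2. \tag{2.4}$$

Suppose that step 5 is executed with index $i$. Then $q_1,\dots,q_i$ are orthonormal, $\theta_{i+1}\ne0$ and $K_i=K_{i-1}+\mathbb Rd_i$. The two inclusions in (2.3) for $i+1$ follow.

The relation $Aq_j=\gamma_jq_{j-1}+\delta_jq_j+\gamma_{j+1}q_{j+1}$ gives $AK_{i-1}\subset K_i$. Since $A$ is symmetric, it also shows that $q_j^{\mathrm T}Aq_i$ equals $\gamma_i$ for $j=i-1\ge1$ and $0$ for $j<i-1$. Hence $r_{i+1}\perp K_i$. The vectors

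$$Ad_{i+1}=-\theta_{i+1}Ar_{i+1}+\beta_iAd_i,\qquad \nabla\psi_k(v_{i+1})=\theta_ir_i+\lambda_iAd_i$$

are orthogonal to $K_{i-1}$ term by term, and to $d_i$ by the choice of $\beta_i$ and $\lambda_i$. So both are orthogonal to $K_i$. Modulo $K_i$,

$$\nabla\psi_k(v_{i+1})\equiv-\lambda_i\theta_i\gamma_iAq_i\equiv\theta_{i+1}r_{i+1}.$$

The two outer vectors are orthogonal to $K_i$, so they are equal. This completes the induction.

Orthonormality allows at most $n$ executions of step 5. By (2.3) and convexity, $v_i$ minimizes $\psi_k$ over $K_{i-1}$, which contains $g_k$ when $i\ge2$. By (2.4), an exit at step 4 forces $r_i=0$. Then $\nabla\psi_k(v_i)=0$, and $i\ge2$ because $r_1\ne0$. □

**Lemma 2.2** *Every computed $v=v_i$ with $i\ge2$ satisfies*

$$-g_k^{\mathrm T}v=\|J_kv\|^2=2[f_k-\psi_k(v)],\qquad \|g_k\|\le\|J_k\|\,\|J_kv\|. \tag{2.5}$$

*Proof* By minimality, $F_k+J_kv$ is orthogonal to $J_kv$ and to $J_kg_k$. The first orthogonality gives the equalities. The second gives $\|g_k\|^2=F_k^{\mathrm T}J_kg_k=-(J_kv)^{\mathrm T}J_kg_k$, and hence the inequality. □

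For either choice in step 6 we conclude that

$$0<\|g_k\|^2\le\max\{1,\|J_k\|^2\}\,\sigma_k. \tag{2.6}$$

So $p_k$ is a descent direction and step 7 terminates. Under the corrected rule, a direction $p_k=v_i$ with $i\geq 2$ has passed the test (2.1), whose right side is nonnegative by (2.5). That rule therefore guarantees

$$p_k=-g_k\quad\text{or}\quad f(x_k+p_k)\le f_k. \tag{2.7}$$

## 3 Global Convergence Analysis

Let $\mathcal L(x_0)=\{x:f(x)\le f(x_0)\}$. By (2.2), $f_{k+1}\le R_k$, and so $R_{k+1}\le R_k$. Hence

$$x_k\in\mathcal L(x_0),\qquad R_k\downarrow R\ \text{ for some }R\ge0. \tag{3.1}$$

**Assumption 3.1** The set $\mathcal L(x_0)$ is compact.

**Assumption 3.2** The sequence $\{p_k\}$ is bounded.

Both are among the hypotheses of all three theorems of [8]. Under the corrected rule, Assumption 3.2 follows from Assumption 3.1: by (2.7), either $p_k=-g_k$, or both $x_k$ and $x_k+p_k$ lie in $\mathcal L(x_0)$.

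Call a sequence of indices $k_\nu\to\infty$ *high* if $f_{k_\nu}\to R$. For each $k$, choose $l(k)\in\{k+1,\dots,k+M+1\}$ with $f_{l(k)}=R_{k+M+1}$. Then $\{l(k)\}$ is high.

**Lemma 3.3** *Let Assumptions 3.1 and 3.2 hold, with either rule. If $\{k_\nu+1\}$ is high, then $\sigma_{k_\nu}\to0$ and $g_{k_\nu}\to0$.*

*Proof* All segments $[x_k,x_k+p_k]$ lie in one closed ball, on which $\nabla f$ is uniformly continuous. Therefore

$$f(x_k+tp_k)\le f_k-t\sigma_k+t\eta(t)\qquad(0<t\le1),$$

where $\eta(t)\ge0$ is independent of $k$ and tends to $0$ with $t$.

Fix $t\in\{1,\omega,\omega^2,\dots\}$. If $\alpha_k<t$, then $t$ violates (2.2), and since $f_k\le R_k$ we get $(1-\beta)\sigma_k<\eta(t)$. If $\alpha_k\ge t$, then $\beta t\sigma_k\le R_k-f_{k+1}$. In both cases

$$\sigma_k\le\frac{\eta(t)}{1-\beta}+\frac{R_k-f_{k+1}}{\beta t}. \tag{3.2}$$

Along $k=k_\nu$ the last term tends to zero. As $t$ can be taken arbitrarily small, $\sigma_{k_\nu}\to0$. Since $\{J_k\}$ is bounded, (2.6) gives $g_{k_\nu}\to0$. □

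The next result is [8, Theorem 3.8] without its Lipschitz hypothesis.

**Theorem 3.4** *Let Assumptions 3.1 and 3.2 hold. Then Algorithm NCGL, with either rule, satisfies*

$$\liminf_{k\to\infty}\|J_k^{\mathrm T}F_k\|=0.$$

*Proof* The sequence $\{l(k)\}$ is high, so $g_{l(k)-1}\to0$ by Lemma 3.3. □

## 4 Properties of the Local Convergence

We first pass from a subsequence to the whole sequence, and then determine the rate. The two theorems correspond to [8, Theorems 4.1, 4.2].

**Theorem 4.1** *Let Assumption 3.1 hold. Then Algorithm NCGL with the corrected rule satisfies*

$$\lim_{k\to\infty}\|J_k^{\mathrm T}F_k\|=0.$$

*Proof* For every $k$,

$$f_{k+1}\le f(x_k+p_k)+\beta\sigma_k. \tag{4.1}$$

This is trivial if the unit step is accepted. If it is rejected, the right side exceeds $R_k$, which is at least $f_{k+1}$.

Let $\{k_\nu+1\}$ be high. Along $k=k_\nu$, Lemma 3.3 gives $\sigma_k\to0$ and $g_k\to0$. By (2.7) and the uniform continuity of $f$ on bounded sets, $f(x_k+p_k)\le f_k+o(1)$. Now (4.1) gives

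$$f_{k+1}-o(1)\le f_k\le R_k,$$

so $\{k_\nu\}$ is high as well.

Starting from $\{l(k)\}$ and applying this $M+1$ times, we obtain $g_{l(k)-j}\to0$ for $j=1,\dots,M+1$. Since $k$ is one of these $M+1$ indices $l(k)-j$, we have $g_k\to0$. □

**Theorem 4.2** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated with the corrected rule. If $x_*$ is a limit point of $\{x_k\}$ and $F'(x_*)$ is nonsingular, then $F(x_*)=0$, $x_k\to x_*$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0.$$

*Proof* Theorem 4.1 gives $F'(x_*)^{\mathrm T}F(x_*)=0$, so $F(x_*)=0$. Consider iterates $x_k$ near $x_*$, where $J_k$ and $J_k^{-1}$ are uniformly bounded. The symbols $O$ and $o$ below refer to $\|x_k-x_*\|\to0$ and are uniform in $k$ and in the inner index.

Let $v=v_i$, $i\ge2$, be any computed inner iterate. By (2.5) and $\|F_k\|\le\|J_k^{-1}\|\,\|g_k\|$, there is a constant $c>0$ with

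$$cf_k\le f_k-\psi_k(v)=\tfrac12\|J_kv\|^2\le f_k. \tag{4.2}$$

Thus $\|v\|=O(\|F_k\|)$. Continuity of $F'$ gives $F(x_k+v)=F_k+J_kv+o(\|F_k\|)$, and hence

$$f(x_k+v)=\psi_k(v)+o(f_k). \tag{4.3}$$

Since $\xi<1$, (4.2) and (4.3) show that every test (2.1) holds once $x_k$ is close enough to $x_*$. The inner loop then ends at step 4, and Lemma 2.1 gives $F_k+J_kp_k=0$.

Consequently $\sigma_k=2f_k$, and $f(x_k+p_k)=o(f_k)$ by (4.3). As $R_k-\beta\sigma_k\ge(1-2\beta)f_k$ and $\beta<\frac12$, the unit step is accepted. Finally, $F_k=J_k(x_k-x_*)+o(\|x_k-x_*\|)$, so

$$x_{k+1}-x_*=x_k-x_*-J_k^{-1}F_k=o(\|x_k-x_*\|).$$

In a small ball about $x_*$ the error is therefore at least halved at each iteration. Some iterate enters this ball, so $x_k\to x_*$ at the stated rate. □

## 5 Examples

We take $n=1$, so that $v_2=-F_k/J_k$ and $r_2=0$. The first two examples work for all admissible parameters. In both, $F$ is twice continuously differentiable, $\mathcal L(x_0)$ is compact, $\nabla f$ is Lipschitz on it, and $\{p_k\}$ and $\{J_k\}$ are bounded, as required in [8].

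**Example 5.1** *With the printed rule, convergence to a nonsingular root can be only linear.*

Let $F(x)=x/2$ and $x_0\ne0$. The model is exact, so (2.1) holds at $i=1$ and $p_k=-g_k=-x_k/4$. Here $\sigma_k=f_k/2$ and $f(x_k+p_k)=\frac9{16}f_k\le f_k-\beta\sigma_k$. Hence $x_{k+1}=\frac34x_k$ for all $k$.

**Example 5.2** *With the printed rule, $g_k$ need not tend to zero.*

For $j\ge0$ put $y_j=4+2^{-j}$ and $z_j=\frac34y_j\in(3,3.8)$. Choose a smooth function $G$ that vanishes on $[3,3.8]$ and equals $x/2$ outside $(2,4)$. Choose smooth functions $\varphi_j$ with disjoint supports in $(3,3.8)$ and $\varphi_j=1$ near $z_j$. Define

$$F(x)=G(x)+\sum_{j\ge0}\varepsilon_j\varphi_j(x)(x-y_{j+1}).$$

Here $\varepsilon_j>0$ is so small that the $j$th term has $C^2$ norm at most $2^{-j}$ and

$$F(z_j)^2\le\tfrac18(y_j^2-y_{j+1}^2)=f(y_j)-f(y_{j+1}). \tag{5.1}$$

Then $F\in C^2$ and $|F(z_j)|\le1$. Start at $x_0=y_0$.

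If $x_k=y_j$, then $x_k+v_2=0$ is a root, so (2.1) holds and $p_k=-y_j/4$. Because $|F(z_j)|<z_j/2$, the unit step is accepted as in Example 5.1. Thus $x_{k+1}=z_j$.

At $z_j$ we have $z_j+v_2=y_{j+1}$, where $f$ is larger. So (2.1) fails, the loop ends at step 4 with $i=2$, and $p_{k+1}=y_{j+1}-z_j$. Now $\sigma_{k+1}=F(z_j)^2$, and $R_{k+1}\ge f(y_j)$ because $M\ge1$. By (5.1) the unit step is accepted, and $x_{k+2}=y_{j+1}$.

Hence $x_{2j}=y_j$ and $g_{2j}=y_j/4\to1$. A proof of Theorem 4.1 must therefore use the branching rule, as ours does through (2.7). The argument in [8] does not use it.

**Example 5.3** *With the corrected rule, the usual hypotheses on directions and decrease can fail.*

Let $F(x)=x^2$ and $x_0\neq0$, with the values $\xi=0.02$ and $\beta=0.4$ used in [8]. Then $v_2=-x_k/2$, $\psi_k(v_2)=0$, $-g_kv_2=2f_k$ and $f(x_k+v_2)=f_k/16$. The test (2.1) holds and the unit step is accepted, so $x_{k+1}=x_k/2$. Therefore

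$$\frac{|p_k|}{|g_k|}=\frac1{4x_k^2}\to\infty,\qquad \frac{R_k-f_{k+1}}{|x_{k+1}-x_k|^2}=O(x_k^2)\to0.$$
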